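# Adaptive Exact Inference by Sampling an Euler Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive inference maintains the marginals and a MAP configuration of a graphical model as the model changes. Sümer, Acar, Ihler and Mettu (2011) achieved logarithmic update time by repairing a tree contraction after each change. In this paper we give a simpler, self-contained proof of their bounds. As in their cost analysis, the input is a factor graph with n nodes and domain size d, together with an elimination tree of degree at most three whose separators have at most w variables and whose bags have at most w+1. After O(d^{3w} n) preprocessing, a marginal takes O(d^{2w} log n) time. A batch of ℓ changes to the graph and the tree, resulting in another such input, takes O(d^{3w} ℓ log(2+n/ℓ)) time. We also obtain their output-sensitive bound for MAP configurations. All bounds are deterministic and worst-case. Each level of our cluster tree is given explicitly by a sample of the Euler tour of the elimination tree, so the only object we ever rebalance is a list.

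## 1. Introduction

Graphical models are often used in families of nearly identical instances, such as the mutants of one protein. Message passing handles such families poorly: in a chain, editing the first factor alters every message on the way to the last. The remedy is to store partial marginalizations in a hierarchy of logarithmic depth. The difficulty lies in keeping this hierarchy balanced when the structure of the model changes.

In this paper we reduce that task to balancing a list. We mark a sample of the positions on a walk around the elimination tree, and cut the tree at the marks and at the vertices where paths between marks branch. Sparser samples give coarser partitions. Since one mark accounts for at most two cut vertices, a small change to the sample causes only a small change to the partition.

### 1.1 Related Work

Delcher et al. (1995) used tree contraction (Miller and Reif, 1985) to update the evidence in a fixed tree-structured model. Sümer et al. (2011) allowed changes to a general factor graph and to its elimination tree. They eliminate a maximal independent set of low-degree factors in each round. After a change they propagate a set of "affected" factors, prove that maximality can be restored, and bound the frontier of that set by a case analysis. A further search finds where each variable must now be summed out.

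The balancing step is an instance of the dynamic trees problem. Anderson and Blelloch (2023) obtain deterministic worst-case batch bounds, again by analyzing affected sets and their frontiers. Topology trees (Frederickson, 1985), which underlie top trees (Alstrup et al., 2005), repair a maximal matching instead; De Man et al. (2026) give a new analysis of that repair. Splay top trees (Holm et al., 2022) are a direct alternative, but their bounds are amortized.

Our ingredients are older. Abrahamson et al. (1989) and Kosaraju and Delcher (1988) contract a static tree by thinning the list of its leaves, and Gazit et al. (1988) cut a tree into parts with at most two attachments. The closest precursor is the randomized algorithm of Reif and Tate (1994), which guides contraction by a balanced tree over the leaves and supports adding and deleting leaves. Euler tours (Tarjan and Vishkin, 1985) have been stored in search trees and skip lists (Henzinger and King, 1999; Tseng et al., 2019), and our lists form a deterministic skip list (Munro et al., 1992). Lemma 2 is the folklore lemma on closure under least common ancestors. The argument sets of our clusters are the contexts of Darwiche (2001). What we add is the observation that this description of the levels is stable under arbitrary replacement of tree edges (Lemma 8), and the resulting proof.

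### 1.2 Contributions

Let n, d and w be as in the abstract, and write Λ(k) = k log(2+n/k). Under the conventions on degree and width discussed in Section 2.1, we prove the following worst-case bounds.

| Operation | Time | Theorem here | In Sümer et al. |
|---|---|---|---|
| Build; first MAP configuration | O(d^{3w} n) | 4, 10 | 2, 11 |
| One marginal | O(d^{2w} log n) | 5 | 4 |
| ℓ changes to the graph and tree | O(d^{3w} Λ(ℓ)) | 9 | 5, 9, 10 |
| Subsequent MAP update | O(w Λ(γ)) | 11 | 12 |

Here γ = min(ℓ+rm, n), where m entries of the maintained configuration change and each variable occurs in at most r factors. The original MAP bound has d^w in place of our factor w.

The proof has no independent sets to repair, no frontier to control and no search for elimination points. The number of clusters that change on a level follows directly from the definition of that level, and the only recurrence concerns a list. We use no result about dynamic trees or balanced search trees.

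### 1.3 Outline

Section 2 fixes notation. Section 3 builds the cluster tree and computes marginals, Section 4 treats updates, and Section 5 treats MAP configurations. Section 6 concludes.

## 2. Background

A factor graph G = (X, F) with n nodes represents the function g = ∏_{f∈F} f. Each variable takes d ≥ 2 values and occurs in some factor. The factors are nonnegative tables, and g is not identically zero. The *marginal* of x is the sum of g over all other variables, and a *MAP configuration* is an assignment that maximizes g. Arithmetic operations and comparisons have unit cost.

We use the following estimate, in which k ≥ 1 and i ranges from 0 to log₂ n + O(1):

  ∑_i min(k, 1 + n/2^i) = O(Λ(k)).  (1)

Indeed, O(log(2+n/k)) terms have n/2^i ≥ k, and the others sum to O(k).

### 2.1 Elimination Trees and Width

An *elimination tree* T is a tree with vertex set F. The *separator* of an edge is the set of variables that occur on both sides of it. The *bag* of f consists of the variables of f and those in the separators of its edges. We adopt two conventions from the cost analysis of Sümer et al. (their Lemma 1).

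First, T has degree at most three. To arrange this, attach to each factor a path of dummy factors equal to 1, and move each of its edges to its own dummy. This creates no larger bag and multiplies the size of the model, and of any change, by a constant. We may likewise assume that T has an edge.

Second, w ≥ 1 is such that every bag has at most w+1 variables and every separator has at most w. Thus w is the usual width, the largest bag size minus one, unless two adjacent largest bags coincide (possibly at dummies). In that case w is one larger. Sümer et al. do not single this case out, but they count w variables per message, so their bounds need the same reading. For example, a chain with every factor doubled has usual width one, yet their clusters can have d⁴ entries. For fixed d the distinction affects only constants.

## 3. Computing Marginals with a Sampled Euler Tour

We first describe the functions that we store, and then the sets of factors for which we store them.

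### 3.1 Cluster Functions

For C ⊆ F, let Y_C be the set of variables that occur both in C and outside it, and let I_C be the set of those that occur only in C. The *cluster function* of C is the table on Y_C given by

  λ_C = ∑_{I_C} ∏_{f∈C} f.  (2)

This definition involves neither T nor an order of elimination. With λ_C we store, for each x ∈ Y_C, the number of factors of C that contain x. For disjoint A and B, distributivity gives

  λ_{A∪B} = ∑_{(Y_A ∪ Y_B) ∖ Y_{A∪B}} λ_A λ_B.  (3)

We call this computation a *merge*. The variables to be summed are those whose counts add up to their degree in G, and a merge takes O(d^{|Y_A ∪ Y_B|}) time. The function of a single factor takes O(d^{w+1}) time.

A *boundary edge* of C is an edge of T with exactly one end in C. A *piece* is a single factor, or a connected set with at most two boundary edges. Every variable of Y_C lies in the separator of a boundary edge of C.

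**Lemma 1** *(a) If A and B are disjoint adjacent pieces and A has one boundary edge, then A∪B is a piece and the merge takes O(d^{2w}) time.*

*(b) If a piece C is partitioned into O(1) pieces, then λ_C can be obtained from their functions by merges in O(d^{3w}) time.*

**Proof** (a) The union has one boundary edge fewer than B. The variables involved lie in the separators of the boundary edges of B, hence in two separators or in one bag. There are at most 2w of them.

(b) Suppose at least two parts remain, and contract each to obtain a tree. If some part has one boundary edge, apply (a). Otherwise every leaf carries one of the at most two boundary edges of C. The tree is then a path and every part has two boundary edges. Merging two neighbors gives a piece and involves three separators. ∎

### 3.2 Constructing a Balanced Cluster Tree

A *branch* of a vertex v is a component of T − v. Given a set of marked vertices, call v a *hub* if it is marked or has three branches that each contain a mark.

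**Lemma 2** *(a) A branch that contains a hub contains a mark.*

*(b) Each component left after deleting the hubs is a piece.*

*(c) Marking one more vertex preserves all hubs and creates at most two.*

**Proof** (a) An unmarked hub in a branch B has two of its own branches inside B.

(b) Each boundary edge of the component leads to a hub, so there is a mark beyond it. If there were three such edges, the paths between them would meet at a hub inside the component.

(c) The hubs are the marks and the degree-three vertices of the subtree spanned by the marks. A first mark creates one hub. Any later mark attaches a path, possibly empty, to this subtree at one vertex. ∎

We now choose the marks. Fix a cyclic order of the neighbors of each vertex, and replace each edge by two opposite *arcs*. Let the arc (u,v) be followed by (v,u′), where u′ comes after u in the order at v. This walk around T arranges all arcs in a cyclic list L_0, the *Euler tour*.

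If L_i has at least two elements, cut it in any way into *blocks* of two or three consecutive elements. Let L_{i+1} be the cyclic list of the first elements, or *heads*, of the blocks. If |L_i| ≤ 1, let L_{i+1} be empty. We call L_0, L_1, … a *skip list*.

Let M_i be the set of vertices at which the arcs of L_i start, and let H_i be the set of hubs when M_i is marked.

> The *level-i clusters* are the single vertices of H_i and the components of T − H_i.

All clusters are pieces, and level 0 consists of the single factors. Since H_{i+1} ⊆ H_i, each cluster lies in a *parent* on the next level. The first level with L_i empty has the single cluster F, the root of the *cluster tree*. Let T_i be the tree obtained from T by contracting each level-i cluster. It has degree at most three.

**Lemma 3** *(a) There are at most log₂ n + O(1) levels, and level i has O(1 + n/2^i) clusters.*

*(b) Every cluster has at most 25 children.*

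*(c) For an absolute constant c, the parent of a level-i cluster, with its children and boundary edges, can be found by a search of radius c in T_i. The search reads only boundary edges and membership in M_{i+1}.*

**Proof** (a) By Lemma 2(c), |H_i| ≤ 2|L_i| ≤ 4n/2^i. The clusters result from cutting the at most 3|H_i| edges at hubs.

(b) A hub has one child, so let C be a component of T − H_{i+1}. As C has at most two boundary edges, the arcs starting in C form at most two stretches of the tour. Neither stretch contains an element of L_{i+1}, so each contains at most two elements of L_i. Hence |M_i ∩ C| ≤ 4.

Start from the marks M_{i+1}, for which C has no hub, and add M_i ∩ C. This creates at most 8 hubs. Adding the rest of M_i creates none in C, because there is already a mark beyond each boundary edge of C. So the children of C result from cutting at most 24 edges.

(c) A node of T_i is a vertex of H_{i+1} exactly when it is a vertex of M_{i+1} or has three branches meeting M_{i+1}. A branch that misses M_{i+1} also misses H_{i+1}, by Lemma 2(a). It therefore lies in one level-(i+1) cluster and has at most 25 nodes in T_i. So we can test a node by exploring at most 26 nodes in each branch. The parent of a non-hub is then found by a search that stops at hubs. ∎

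We store each cluster with its function and pointers to its parent and children. An arc that leaves a cluster also leaves one on every lower level. We keep a copy of the arc for each such level, linked to its edge, its cluster, its reverse, its copies above and below, and its cell in that level's list, if any. A step in T_i then takes constant time. So does the test for M_{i+1}, which asks whether an arc leaving the cluster is in L_{i+1}.

**Theorem 4** *For G, T and w as in Section 2, the cluster tree and its functions can be built in O(d^{3w} n) time.*

**Proof** The skip list takes O(n) time. There are O(n) clusters, and Lemmas 3(c) and 1(b) construct each from the level below in O(d^{3w}) time. ∎

### 3.3 Computing Marginals

To find the marginal of x, take a factor f that contains x. The cluster {f} and the siblings of the clusters on its path to the root partition F into O(log n) pieces. We run ordinary message passing on these pieces, leaving the stored tables untouched.

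**Theorem 5** *Given the cluster tree, any marginal can be computed in O(d^{2w} log n) time.*

**Proof** Matching boundary edges arranges the pieces in a tree, which we root at {f}. Repeatedly merge a leaf that is not adjacent to f into its neighbor. By Lemma 1(a), each merge takes O(d^{2w}) time. We end with the functions of the at most three branches of f. Multiply them by f and sum out every variable except x. By (2) the result is the marginal, and this last step involves only the bag of f. ∎

## 4. Updates

A *change* replaces the table of a factor, or inserts or deletes a node or an edge of G or T. Consider a batch of ℓ changes after which the model and tree again satisfy Section 2. For example, replacing one tree edge by another is a batch with ℓ = 2. Primes denote the new objects, and n and w bound both the old and the new input.

### 4.1 Changes to the Factors

Let Z contain the factors that are inserted, deleted or modified, and the ends of the inserted or deleted edges of T. For each variable whose set of factors changes, also put in Z one factor that contains it both before and after the batch, if there is one. We call the elements of Z *sites*. There are O(ℓ) of them, and they can be listed in O(ℓ) time.

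**Lemma 6** *If C contains no site, then the batch does not alter its boundary edges, Y_C, I_C, its counts or λ_C.*

**Proof** The factors of C and their edges are untouched. A variable occurring in C could therefore move between Y_C and I_C only if its set of factors changed. But then it occurs in a site, outside C, both before and after the batch, so it stays in Y_C. ∎

### 4.2 Changes to the Tour

A *link* of a cyclic list is a pair consisting of an element and its successor. We retain the cyclic order at every vertex that is not a site. Then L′_0 arises from L_0 by removing at most k links and adding at most k, for some k = O(ℓ).

Let D_0 be the set of elements whose outgoing link is removed, and let D_{i+1} be the set of heads of the old blocks that meet D_i. Call a link of L_i *safe* if neither end is in D_i. Since |D_i| ≤ k, at most 2k links of L_i are unsafe. For i = 0, 1, …, as long as |L′_i| ≥ 2, we form the blocks of L′_i as follows.

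1. For each safe link (u,v) of L_{i+1}, keep the old block headed by u.
2. Call the other elements of L′_i *loose*, and cut each maximal run of them into blocks of two or three. If no block is kept, the whole list is one run.

**Lemma 7** *This procedure produces a skip list with |L_i △ L′_i| ≤ 8k for every i. It can be carried out, and these differences listed, in O(Λ(k)) time.*

**Proof** We show by induction that the safe links of L_i are links of L′_i. This is clear for i = 0. Let (u,v) be a safe link of L_{i+1}. The blocks of u and v avoid D_i, so they appear intact and consecutively in L′_i. Thus step 1 is possible. A loose run that follows the block of u begins with the whole block of v, so it has length at least two, and step 2 is possible. Whether or not its block is kept, v remains a head. Hence (u,v) is a link of L′_{i+1}.

Call a link of L′_i *fresh* if it is not a safe link of L_i, and let a_i be the number of fresh links. A loose element either starts a fresh link or is one of the at most 3·2k elements of L_i outside the kept blocks. Every fresh link of L′_{i+1} starts at the head of a block of loose elements. Therefore

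  a_0 ≤ 3k and a_{i+1} ≤ (a_i + 6k)/2,

so a_i ≤ 6k. Each element of L_i △ L′_i starts an unsafe or a fresh link, which gives the bound 8k.

To carry this out, first find the sets D_i and the blocks that are not kept, using the old lists. Then visit only the loose elements. Level i takes O(min(k, 1 + n/2^i)) time, and (1) applies. ∎

### 4.3 Updating the Cluster Tree

The new skip list determines the new clusters. Call a level-i cluster *unchanged* if it is a level-i cluster both before and after the batch and avoids Z ∪ (M_{i+1} △ M′_{i+1}). All other old and new clusters are *changed*. The next lemma replaces the analysis of affected sets.

**Lemma 8** *Each level has O(ℓ) changed clusters.*

**Proof** In both T and T′, mark every vertex that belongs to M_i ∪ M′_i ∪ Z. The two trees now have the same hubs outside Z. Indeed, whether an unmarked vertex is a hub is decided by exploring from it up to the first marks, and this crosses no inserted or deleted edge.

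By Lemma 7 we added O(ℓ) marks to each tree, and hence O(ℓ) hubs by Lemma 2(c). So |H_i △ H′_i| = O(ℓ), and the set

  W = Z ∪ (H_i △ H′_i) ∪ (M_{i+1} △ M′_{i+1})

has size O(ℓ). By the definition of the clusters, one that neither contains nor is adjacent to a vertex of W is unchanged. Each vertex is in or adjacent to at most four level-i clusters of each tree. ∎

We update the levels from the bottom up. On level 0 we recompute the functions of the sites. Suppose that level i is up to date and its changed clusters are known. Let U be the set of nodes of T′_i within distance c of a changed cluster.

1. Discard the old parents of the changed old clusters and of the members of U.
2. Compute the new parents of the members of U, with their functions, by Lemmas 3(c) and 1(b). Note which of them contain a site.
3. If a computed cluster has no site and the same outgoing arcs as a discarded one, the two are the same set. Let the computed cluster take the place of the discarded one under its parent.

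The changed clusters on level i+1 are the discarded and computed ones left unmatched, together with any others that meet M_{i+2} △ M′_{i+2}. The latter are single vertices, which we reach from the arcs of L_{i+2} △ L′_{i+2}. If the heights differ, we regard the lower root as repeated up to the higher one.

**Theorem 9** *After a batch of ℓ changes whose result again satisfies Section 2, the cluster tree and its functions can be updated in O(d^{3w} ℓ log(2+n/ℓ)) time.*

**Proof** From a node of T′_i outside U, the search of Lemma 3(c) meets only unchanged clusters, so it runs exactly as in T_i. That node therefore has the same parent as before, with the same children. These children contain no site, so the function of the parent is still correct by Lemma 6. It follows that the old parents not discarded in step 1 are exactly the new parents not computed in step 2, and level i+1 is correct.

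Since T′_i has degree at most three, Lemma 8 gives |U| = O(ℓ). By Lemma 3(a), the three steps thus handle O(min(ℓ, 1 + n/2^i)) clusters, each in O(d^{3w}) time. Now sum using (1), and add the time from Lemma 7. ∎

An unchanged cluster may acquire different children. This need not propagate upward, because (2) depends only on the set C.

## 5. Maintaining MAP Configurations

The same cluster tree supports maximization.

### 5.1 Computing a MAP Configuration

Replace sums by maxima in (2) and (3). For each entry computed by a merge, or for a single factor, also store a maximizing assignment of the variables eliminated. Each cluster keeps these records for the merges that formed it from its current children. Theorems 4 and 9 hold as before: a cluster is either recomputed, or retains its children and has no site, in which case Lemma 6 applies to all its merges.

To *expand* a cluster C, given values for Y_C, read its records in reverse order. In O(w) time this assigns the remaining arguments of its children's functions so that their product equals the given entry of λ_C. On level 0 it assigns I_C.

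**Theorem 10** *For G, T and w as in Section 2, a MAP configuration can be computed in O(d^{3w} n) time.*

**Proof** Expand all clusters from the root down. By induction on the level, the product of the factors of each cluster C equals λ_C at the chosen values. At the root this value is max g. ∎

### 5.2 Updating a MAP Configuration

After updating the cluster tree, we again expand from the root down, with one exception. If we reach a cluster C that has no site and whose arguments Y_C have their old values, we keep the old values of I_C and do not descend.

**Theorem 11** *After the update of Theorem 9, this procedure finds a MAP configuration. Suppose that it alters m entries and that each variable occurs in at most r factors. Then it takes O(w γ log(2+n/γ)) time, where γ = min(ℓ+rm, n). It need not know m in advance.*

**Proof** Suppose we stop at C. The old values of I_C attain the maximum defining λ_C, since otherwise we could improve the old MAP configuration, whose value is positive. By Lemma 6 this maximization problem is the same in the new model. So the induction of Theorem 10 still applies.

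Every expanded cluster contains a site, or a factor with a variable whose value was altered. The clusters of a level are disjoint, so O(γ) are expanded on each level. Lemma 3(a) and (1) give the bound. ∎

This completes the proof of the theorems in Section 1.2. The introduction of Sümer et al. quotes the MAP bound without the factor r that appears in their Theorem 12. That form also holds when the old and new MAP configurations are unique, by the naming technique used for tree isomorphism (Aho et al., 1974, Section 3.2). We use the fact, proved there, that strings of total length N over {1, …, O(N)} can be sorted in O(N) time.

**Proposition 12** *The structure can be augmented, within the bounds of Theorems 4 and 9, so that Theorem 11 holds with γ = min(ℓ+m, n) whenever the old and new models each have a unique MAP configuration.*

**Proof** For an assignment a to Y_C, let O_C(a) be the set of maximizing assignments to I_C, or the empty set if λ_C(a) = 0. We give the entries of λ_C integer names that agree exactly when these sets agree. For a merge of A and B, the set O_{A∪B}(a) determines, and is determined by, the list of triples (y, name in A, name in B). Here y ranges, in order, over the assignments to the eliminated variables that attain a positive maximum. Sorting these lists assigns the names in O(d^{3w}) time. For a single factor we list only the y.

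Now stop at a cluster without sites whenever its old and new entries have the same name. The old values of I_C are then still optimal. Under uniqueness both sets are singletons, so different names imply that a variable of I_C is altered. The sets I_C on one level are disjoint, so O(ℓ+m) clusters are expanded on each level. ∎

## 6. Conclusion

We have derived the bounds of Sümer et al. from two facts: editing a list alters few elements on each level of a skip list, and each mark creates at most two hubs. Because the levels and their functions are defined explicitly, an update only has to find the few clusters that differ and recompute them. We have not tuned the constants or implemented the method, and we make no claim about its speed in practice.
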